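# A short proof of the van der Vaart–Wellner bound for VC dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove the entropy bound of van der Vaart and Wellner for unions, intersections and products of finitely many nonempty VC classes, with its original constants. The proof starts from the definitions and consists of one induction and one substitution.

*Keywords and phrases:* VC dimension, Sauer–Shelah lemma, unions and intersections of classes, entropy.

## 1. Introduction and main results

The *trace* of a class of sets $\mathcal C$ on a finite set $A$ is the class $\{C\cap A: C\in\mathcal C\}$. When the trace contains every subset of $A$, we say that $\mathcal C$ *shatters* $A$. The VC dimension $V(\mathcal C)$ is the supremum of the sizes of the shattered sets, with the value $-1$ for the empty class. Logarithms are natural, $0\log 0=0$, and $0^0=1$.

For classes $\mathcal C_1,\dots,\mathcal C_m$ on a common set $\mathcal X$, write $\sqcup_j\mathcal C_j$ for the class of all unions $C_1\cup\dots\cup C_m$ with $C_j\in\mathcal C_j$, and $\sqcap_j\mathcal C_j$ for the class of the corresponding intersections. For classes $\mathcal D_j$ on sets $\mathcal X_j$, write $\boxtimes_j\mathcal D_j$ for the class of all products $D_1\times\dots\times D_m$ with $D_j\in\mathcal D_j$.

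These operations preserve finiteness of the VC dimension; see Dudley [6], Section 9.2, which also has an implicit bound for $m=2$. For unions or intersections of $m$ copies of one class of dimension $d\ge1$, Blumer, Ehrenfeucht, Haussler and Warmuth ([3], Lemma 3.2.3) obtained the bound $2dm\log_2(3m)$. The order $dm\log m$ cannot be improved in general [7], even for half-spaces [5]. Van der Vaart and Wellner ([10], Theorem 1.1) gave an explicit bound for different classes, which improves when their dimensions are unbalanced. Alon, Gonen, Hazan and Moran ([1], Section 4.2.1) treat more general compositions, using the binary entropy function.

The proofs in [1], [3] and [10] follow a common plan. They bound each trace on $n$ points by a binomial sum, using the Sauer–Shelah lemma [8], [9] (see also [11]). They then estimate the sums, multiply the estimates, and extract a bound on $n$ from the resulting transcendental inequality.

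Here we need neither the binomial sums, nor their estimation, nor the final inversion. We count traces in the following form, in which the logarithm of the bound is linear in $n$.

**Proposition 1.1.** *Let $n,d\ge0$ be integers, and let $\mathcal F$ be a class of subsets of an $n$-point set with $V(\mathcal F)\le d$. Then*

$$t^d\,\#\mathcal F\le(1+t)^n\qquad\text{for all } 0\le t\le1.\tag{1.1}$$

This inequality is not new, since it follows from the Sauer–Shelah lemma and the binomial theorem. The weight $t^d$ is Chernoff's device [4], and it appears with $t=d/n$ in the textbook estimate of the binomial sum (see [2], Chapter 3). We prove (1.1) directly, by the point-deletion step from the standard proof of the Sauer–Shelah lemma. The contribution of this note is the observation that (1.1), with weights proportional to the dimensions and *independent of $n$*, gives the theorem of [10] at once.

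To state the theorem, let the classes $\mathcal C_j$, or $\mathcal D_j$ in the case of products, be nonempty with finite dimensions $V_j$. Assume $V=\sum_jV_j>0$, as is needed for the bound to be defined. Following [10], put

$$\overline V=\frac Vm,\qquad \mathrm{Ent}(\underline V)=\frac1m\sum_{j=1}^mV_j\log V_j-\overline V\log\overline V,$$

$$c_1=\frac{e}{(e-1)\log2},\qquad c_2=\frac e{\log2}.$$

**Theorem 1.1** (van der Vaart and Wellner). *For nonempty classes of finite dimensions $V_1,\dots,V_m$, not all zero,*

$$\max\bigl\{V(\sqcup_j\mathcal C_j),\,V(\sqcap_j\mathcal C_j),\,V(\boxtimes_j\mathcal D_j)\bigr\}\le c_1V\log\left(\frac{c_2m}{e^{\mathrm{Ent}(\underline V)/\overline V}}\right)\le c_1V\log(c_2m).\tag{1.2}$$

Write $p_j=V_j/V$ and $H=-\sum_jp_j\log p_j$. Then

$$\mathrm{Ent}(\underline V)/\overline V=\sum_jp_j\log V_j-\log(V/m)=\log m-H,$$

so the middle term of (1.2) is $c_1V(\log c_2+H)$. The proof also gives the following family of bounds, in which $s=1/c_2$ returns that middle term.

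**Corollary 1.1** (of the proof). *Under the assumptions of Theorem 1.1, and for every $0<s<\log2$, each of the three dimensions in (1.2) is at most*

$$V\,\frac{H+\log(1/s)}{\log2-s}.$$

*Proof of Proposition 1.1.* We use induction on $n$, for all $d$ at once. If $n=0$ or $d=0$, then $\#\mathcal F\le1$, because two distinct sets shatter any point at which they differ. So (1.1) holds in these cases. Otherwise fix a point $x$, and define two classes on the other $n-1$ points:

$$\mathcal F'=\{F\setminus\{x\}:F\in\mathcal F\},\qquad \mathcal F''=\{F\in\mathcal F: x\notin F,\ F\cup\{x\}\in\mathcal F\}.$$

Deleting $x$ merges one pair of members of $\mathcal F$ for each member of $\mathcal F''$, so $\#\mathcal F=\#\mathcal F'+\#\mathcal F''$. A set shattered by $\mathcal F'$ is shattered by $\mathcal F$, so $V(\mathcal F')\le d$. If $\mathcal F''$ shatters $B$, then $\mathcal F$ shatters $B\cup\{x\}$, so $V(\mathcal F'')\le d-1$. Hence

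$$t^d\,\#\mathcal F=t^d\,\#\mathcal F'+t\cdot t^{d-1}\,\#\mathcal F''\le(1+t)^{n-1}+t(1+t)^{n-1}=(1+t)^n.\qquad\square$$

*Proof of Theorem 1.1 and Corollary 1.1.* Let $A$ be an $n$-point set shattered by $\sqcup_j\mathcal C_j$ or by $\sqcap_j\mathcal C_j$, and let $\mathcal F_j$ be the trace of $\mathcal C_j$ on $A$. Every subset of $A$ is the union (respectively, the intersection) of one member from each $\mathcal F_j$. Thus $2^n\le\prod_j\#\mathcal F_j$.

Fix $0<s<\log 2$, apply (1.1) to $\mathcal F_j$ with $d=V_j$ and $t=sp_j$, and multiply. Since $1+t\le e^t$ and $\sum_jp_j=1$,

$$2^n\prod_{j=1}^m(sp_j)^{V_j}\le\prod_{j=1}^m(1+sp_j)^n\le e^{sn}.$$

Taking logarithms gives

$$n(\log2-s)\le V\bigl(H+\log(1/s)\bigr).\tag{1.3}$$

This is the bound of the corollary. For $s=1/c_2$ we have $\log2-s=1/c_1$, so (1.3) becomes the first inequality of (1.2). The second inequality says that $H\le\log m$, and follows from concavity of the logarithm:

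$$H=\sum_{p_j>0}p_j\log(1/p_j)\le\log\#\{j:p_j>0\}\le\log m.$$

Products are a special case of intersections, because $D_1\times\dots\times D_m=\bigcap_j\pi_j^{-1}(D_j)$, where $\pi_j$ is the $j$th coordinate map. If $\mathcal C_j=\{\pi_j^{-1}(D):D\in\mathcal D_j\}$ shatters a set $B$, then $\pi_j$ is injective on $B$ and $\mathcal D_j$ shatters $\pi_j(B)$. Hence $V(\mathcal C_j)\le V_j$, which is all that was used above. $\square$

The proof identifies the constants in (1.2): $1/c_2$ is the total weight shared among the classes, and $1/c_1$ is what remains of $\log2$ after this weight is subtracted.

It also shows why the omitted steps were unnecessary. The argument of [10] starts from

$$\#\mathcal F\le\sum_{k=0}^d\binom nk\le\Bigl(\frac{en}d\Bigr)^d,\qquad n\ge d\ge1.$$

After two changes of variable it reaches an inequality $x/\log x\le y$, which it inverts for $x\ge e$ by an estimate of $\log\log x/\log x$.

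The shortest variant we can assemble from standard tools replaces that inversion by the tangent-line inequality $\log u\le u-1$, as is common in learning theory (see [2]). With $u=tn/d$, this inequality reads

$$\Bigl(\frac{en}d\Bigr)^d\le t^{-d}e^{tn}.$$

But the textbook derivation of the bound $(en/d)^d$ consists of bounding the binomial sum by $t^{-d}e^{tn}$ and choosing $t=d/n$. Even this shorter variant therefore optimizes over $t$ and then undoes the optimization. We leave out both operations, and the deletion step then yields (1.1) without passing through the binomial sum. The side conditions $n\ge V_j\geq 1$ and $x\ge e$ disappear as well.

The following example shows the effect of a different total weight.

**Example 1.1.** Let $V_1=\dots=V_m=d\ge1$ and $m\ge5$. Then $H=\log m$, and Corollary 1.1 with $s=1/\log m$ bounds all three dimensions by

$$dm\,\frac{\log m+\log\log m}{\log2-1/\log m}=(1+o(1))\,dm\log_2m\qquad(m\to\infty).$$

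In (1.2) the corresponding leading coefficient is $e/(e-1)\approx1.58$. The same improvement could be extracted from the implicit inequality in [10] by a more careful inversion. Here it requires only another value of $s$. We make no claim that the coefficient $1$ is optimal.
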